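\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newdefinition{definition}{Definition}
\newdefinition{example}{Example}
\newproof{proof}{Proof}

\newcommand{\lop}{\mathcal{L}_{\Sigma}^{op}}
\newcommand{\Poset}{\mathit{Poset}}
\newcommand{\Inj}{\mathit{Inj}}
\newcommand{\Lax}{\mathit{Lax}}
\newcommand{\LI}{\Lax_{\Inj}}
\newcommand{\At}{\mathit{At}}
\newcommand{\ct}{\mathit{ct}}
\newcommand{\sint}{{\textstyle\int}}
\newcommand{\x}{\mathtt{x}}

\begin{document}
\begin{frontmatter}

\title{Logic programming: laxness by inequations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Komendantskaya and Power model a logic program, possibly with existential
variables, by a coalgebra for an endofunctor $P_fP_f\sint$ on a category of
poset-valued functors and lax transformations. Their main theorem says that
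this endofunctor has a cofree comonad, and that the induced coalgebra sends
an atom to its coinductive tree, the tree being read as an element of the
comonad. Their proof uses a transfinite limit. We give a short, elementary
proof by factoring the set of trees by the largest invariant set of
inequations. Laxness is itself such a set, so it needs no separate
verification. We also show that two trees give the same element exactly when
their finite truncations agree as nested sets.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The coalgebraic study of logic programming starts from a fact about
variable-free programs~\cite{KMP}. Such a program is a $P_fP_f$-coalgebra on
its set of atoms, where $P_f$ is the finite powerset functor, and the cofree
comonad on $P_fP_f$ describes its derivation trees. Variables bring two
difficulties, both visible in the following program.

\begin{example}\label{ex:gc}
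The graph connectivity program GC has the clauses\\
$1.\ \mathtt{connected(x,x)}\gets$\\
$2.\ \mathtt{connected(x,y)}\gets\mathtt{edge(x,z)},\ \mathtt{connected(z,y)}$
\end{example}

First, Clause~1 matches $\mathtt{connected(x,x)}$ but not
$\mathtt{connected(x,y)}$, so applying the program does not commute with
substitution. Komendantskaya and Power responded with lax
transformations~\cite{KP11}, and Bonchi and Zanasi with saturation~\cite{BZ}.
Second, Clause~2 has an \emph{existential} variable $\mathtt z$, one absent
from its head, so a derivation may need ever more variables. To accommodate
that, Komendantskaya and Power~\cite{KP}, refining~\cite{KP16}, introduced a
colimit $\sint$ that supplies fresh variables, and worked in the category
$\LI$ of lax transformations that are strict on injections.

Their main result~\cite[Theorem~5]{KP} is that $P_fP_f\sint$ has a cofree
comonad on $\LI$, and that the coalgebra induced by a program sends each atom
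to its coinductive tree. (All references to~\cite{KP} are to the arXiv version
of August 2016.) Their proof, the only one known to us, takes a possibly
transfinite limit, following Worrell~\cite{W}. It leaves the reader to check
functoriality, the comonad structure and the universal property. Convergence
theorems for such limits, from~\cite{W} to~\cite{AMM}, are usually stated for
locally presentable categories, so one must also carry the result over from
strict transformations to lax ones.

Here we prove the theorem starting from the trees. Any coalgebra can be
unfolded into trees by making arbitrary choices. The unfolding need not respect
order or substitution, but its failures to do so form a set of inequations
between trees. Call a set of inequations \emph{invariant} if its validity
under an interpretation of trees implies its validity under the interpretation
that first reads off the top layer. We factor the trees by the largest
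invariant set. The existence and the uniqueness in the universal property then
each follow by observing that one particular set is invariant. The statement
about coinductive trees comes for free, since the coinductive tree is an
unfolding of the program.

The argument needs no ordinals, convergence theorem or accessibility. It does
not even need to know when two elements of $P_fP_f\sint X$ are comparable: it
uses only the formulas of Lemma~\ref{lem:E}. The one result we import is the
formal fact that cofree coalgebras assemble into a cofree comonad.

The method has a clear ancestry. Aczel and Mendler~\cite{AM} obtained final
coalgebras by factoring by a greatest congruence. Barr~\cite{Barr93}, and
Ad\'amek and Milius~\cite{AdM}, described final coalgebras of finitary set
functors as quotients of trees. Levy~\cite{Levy} obtained ordered final
coalgebras as quotients by similarity. What we add is the observation that
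being a map of $\LI$ is a system of inequations, so that the quotient which
forces uniqueness also turns arbitrary unfoldings into lax transformations.

Sections~\ref{sec:trees} and~\ref{sec:lax} define the trees and the semantics,
and Section~\ref{sec:main} proves the theorem. Two complements follow, neither
of them needed for the proof. Section~\ref{sec:approx} matches our reading of
trees with that of~\cite{KP} and determines which trees are identified.
Section~\ref{sec:sat} gives a direct proof of the adjunction by
which~\cite{KP} relates laxness to saturation.

\section{Logic programs and coinductive trees}\label{sec:trees}

Fix a signature $\Sigma$ and a set of predicate symbols. We work with the
opposite $\lop$ of the Lawvere theory of $\Sigma$. Its objects are the natural
numbers, and an arrow $f:n\to m$ is a \emph{substitution}, assigning to each
of $\x_1,\ldots,\x_n$ a term in $\x_1,\ldots,\x_m$. Every function $n\to m$ is
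a substitution, so $\lop$ contains the category $\Inj$ of injections.

We write $f+k:n+k\to m+k$ for the extension of $f$ by
$\x_{n+j}\mapsto\x_{m+j}$. For a function $i:k\to l$, the substitution
$n+i:n+k\to n+l$ fixes $\x_1,\ldots,\x_n$ and sends $\x_{n+j}$ to
$\x_{n+i(j)}$. Thus
\begin{equation}\label{eq:plus}
(f+k)+l=f+(k+l),\qquad (f+l)(n+i)=(m+i)(f+k).
\end{equation}
For a functor $X:\lop\to\Poset$, we abbreviate $X(f)(x)$ to $fx$. The functor
$\At$ sends $n$ to the discretely ordered set of atoms with variables among
$\x_1,\ldots,\x_n$.

\begin{definition}
Let $H:\lop\to\Poset$. A \emph{tree of scope $n$} over $H$ is a finitely
branching, possibly infinite, planar tree in which and-nodes and or-nodes
alternate, starting with an and-node. Each or-node carries a natural number,
the number of fresh variables it declares. Each and-node carries an element of
$H(n+k)$, where $k$ is the sum of the numbers above it.
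\end{definition}

Let $T_H(n)$ be the discretely ordered set of these trees. A substitution $f$
acts on a tree by applying $f+k$ to each such label, making $T_H$ a functor.
We write
\[
t=(e;\,k_a;\,t_{ab})
\]
for the tree with root label $e\in H(n)$ whose $a$-th or-node below the root
carries $k_a$ and has subtrees $t_{ab}\in T_H(n+k_a)$. Throughout, $a$ ranges
over a finite set, and $b$ over a finite set depending on $a$; either may be
empty. By~\eqref{eq:plus}, $ft=(fe;\,k_a;\,(f+k_a)t_{ab})$.

A \emph{logic program} is a finite list of clauses $B\gets B_1,\ldots,B_r$.
Such a clause \emph{matches} $A\in\At(n)$ if $\theta B=A$ for an assignment
$\theta$ of terms to the variables of $B$. This $\theta$ is unique, and its
values are subterms of $A$. Extend it by sending the existential variables of
the clause, in a fixed order, to $\x_{n+1},\ldots,\x_{n+k}$. The atoms
$\theta B_1,\ldots,\theta B_r\in\At(n+k)$ form the \emph{instantiated body}.

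\begin{definition}\label{def:ct}
Given a program and $A\in\At(n)$, let $a$ range over the clauses that match
$A$. Let $k_a$ be the number of existential variables of clause $a$, and let
$A_{ab}$ list the distinct atoms of its instantiated body. The
\emph{coinductive tree} for $A$ is generated by the rule
\[
\ct(A)=(A;\,k_a;\,\ct(A_{ab}))\ \in\ T_{\At}(n).
\]
\end{definition}

This is~\cite[Definition~3]{KP} with a convention for naming fresh variables:
each is local to the or-node that declares it.

\section{Lax semantics for logic programs}\label{sec:lax}

The objects of $\LI=\LI(\lop,\Poset)$ are the functors $\lop\to\Poset$. A
\emph{map} $h:X\to Y$ is a family of functions $X(n)\to Y(n)$ such that
\begin{equation}\label{eq:map}
hx\le hy\ \text{ if }x\le y,\qquad f(hx)\le h(fx),\qquad h(ix)\le i(hx)
\end{equation}
for all substitutions $f$ and injections $i$. So a map is a lax transformation
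that commutes with injections. It is \emph{strict} if it commutes with every
substitution. The conditions~\eqref{eq:map} can be checked coordinatewise, so
pointwise products are products in $\LI$.

For a poset $Q$, the poset $P_fQ$ consists of the finite subsets of $Q$, with
$U\le V$ when each element of $U$ lies below some element of $V$. Subsets that
lie below each other are identified. The functor $P_f$ acts by direct image,
and it preserves pointwise inequalities between monotone functions.

In~\cite{KP}, $\sint X(n)$ is the colimit of the posets $X(m)$ over all
injections $n\to m$. Sending $k$ to the inclusion $n\to n+k$ is an equivalence
$\Inj\simeq n/\Inj$. So the elements of $\sint X(n)$ are classes $[k,x]$ with
$x\in X(n+k)$, and the order is generated by the orders of the $X(n+k)$ and
the equations
\begin{equation}\label{eq:pad}
[k,x]=[l,(n+i)x]\qquad\text{for injections }i:k\to l.
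\end{equation}
Substitutions and maps act by $f[k,x]=[k,(f+k)x]$ and $(\sint h)[k,x]=[k,hx]$.
Put $E=P_fP_f\sint$, and for $x_{ab}\in X(n+k_a)$ write
\[
\langle k_a;\,x_{ab}\rangle=\bigl\{\,\{\,[k_a,x_{ab}]\,\}_b\,\bigr\}_a\ \in\ EX(n).
\]

\begin{lemma}\label{lem:E}
$E$ is an endofunctor on $\LI$ that preserves strict maps. Every element of
$EX(n)$ has the form $\langle k_a;\,x_{ab}\rangle$, and for substitutions $f$
and maps $h$,
\[
f\langle k_a;\,x_{ab}\rangle=\langle k_a;\,(f+k_a)x_{ab}\rangle,\qquad
Eh\,\langle k_a;\,x_{ab}\rangle=\langle k_a;\,hx_{ab}\rangle.
\]
\end{lemma}

\begin{proof}
The two actions on $\sint X$ respect~\eqref{eq:pad}, the first
by~\eqref{eq:plus} and the second because $h$ commutes with injections. They
are monotone and preserve identities and composition. Moreover
$[k,(f+k)hx]\le[k,h(f+k)x]$, with equality if $f$ is an injection or $h$ is
strict. So $\sint h$ is a map, and is strict if $h$ is. Applying $P_f$
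preserves these equations and inequalities, and the displayed formulas hold by
definition. Finally, by~\eqref{eq:pad}, finitely many elements of $\sint X(n)$
can be written with a common $k$. \qed
\end{proof}

In the notation of Definition~\ref{def:ct}, the coalgebra of a logic program is
\[
p:\At\to E\At,\qquad p(A)=\langle k_a;\,A_{ab}\rangle .
\]
This is a map. Indeed, a clause that matches $A$ also matches $fA$, and its
instantiated body changes by $f+k$, so $f\,p(A)\le p(fA)$. If $f$ is an
injection, then conversely a clause that matches $fA$ matches $A$, as one sees
by undoing the renaming, so equality holds.

Recall that a \emph{cofree comonad} on $E$ is a comonad $C$ with a natural
transformation $C\to E$ through which every natural transformation from a
comonad to $E$ factors by a unique comonad map. We use the following standard
fact, dual to results in~\cite[Section~5]{Barr70} and~\cite[Section~22]{Kelly}.

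\begin{proposition}\label{prop:formal}
Let $E$ be an endofunctor on a category with binary products. Suppose that
$H\times E(-)$ has a final coalgebra $CH$ for every object $H$. Then $C$
carries the cofree comonad on $E$, and $E$-coalgebras correspond bijectively
to coalgebras for the comonad $C$. The one corresponding to $p:X\to EX$ is the
unique homomorphism $\overline p$ from $(\mathit{id},p):X\to X\times EX$ to $CX$.
\end{proposition}

The reason is purely formal. The hypothesis says that the forgetful functor
from $E$-coalgebras has a right adjoint. That functor creates equalisers of
pairs that split in the base, so it is comonadic by Beck's
theorem~\cite[VI.7]{Mac}. For a comonad $D$, natural transformations $D\to E$
and comonad maps $D\to C$ then both amount to functors over the base from
$D$-coalgebras to $E$-coalgebras.

\section{The cofree comonad: trees modulo inequations}\label{sec:main}

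Fix $H$, and write $T=T_H$ and $F=H\times E(-)$. By Lemma~\ref{lem:E}, reading
off the top layer of a tree is a strict map
\[
\tau:T\to FT,\qquad \tau(e;\,k_a;\,t_{ab})=(e,\langle k_a;\,t_{ab}\rangle).
\]
So if $F$ has a final coalgebra $CH$, there is a unique homomorphism
$q:T\to CH$. This is how a tree is read as an element of $CH$, however $CH$ is
constructed.

\begin{theorem}[{\cite[Theorem~5]{KP}}]\label{thm:main}
The endofunctor $P_fP_f\sint$ on $\LI(\lop,\Poset)$ has a cofree comonad $C$,
and each $q:T_H\to CH$ is a strict surjection. If $p$ is the coalgebra of a
logic program, with or without existential variables, then the corresponding
$C$-coalgebra sends each atom to its coinductive tree:
\[
\overline p(A)=q(\ct(A)).
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:formal}, the task is to build a final $F$-coalgebra.

\emph{Construction.} For a strict map $g:T\to Y$, let $g^+=Fg\circ\tau$, which
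is again strict. An \emph{inequation} is a pair $(s,t)$ of trees of the same
scope, and $g$ \emph{satisfies} it if $gs\le gt$. Call a set $S$ of
inequations \emph{invariant} if, for every strict $g$ that satisfies $S$, the
map $g^+$ satisfies $S$ too. A union of invariant sets is invariant, so there
is a largest one, $S_\infty$.

Take the least family of preorders on the sets $T(n)$ that contains $S_\infty$
and is closed under substitution. Let $Z(n)$ be the associated posets and
$q:T\to Z$ the strict quotient map. A strict $g$ satisfies $S_\infty$ exactly
when $g=rq$ for some strict $r$, since the inequations that $g$ satisfies form
such a family of preorders. In particular $q$ satisfies $S_\infty$, hence so
does $q^+$, and therefore
\[
q^+=\zeta q\qquad\text{for a strict map }\zeta:Z\to FZ.
\]
So $q$ is a homomorphism. We show that $(Z,\zeta)$ is final. Let $c:X\to FX$
be any coalgebra in $\LI$.

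\emph{Existence.} For every $n$ and $x\in X(n)$, choose an expression
$cx=(e,\langle k_a;\,x_{ab}\rangle)$. Unfolding these choices gives functions
$u:X(n)\to T(n)$ with
\[
ux=(e;\,k_a;\,ux_{ab}).
\]
The family $u$ need not be a map. But if $g$ is strict and $gu$ is a map, then
\begin{equation}\label{eq:key}
g^+u=F(gu)\circ c,
\end{equation}
because both sides send $x$ to $(e,\langle k_a;\,gux_{ab}\rangle)$ by
Lemma~\ref{lem:E}. Let $S_u$ consist of the inequations
\[
(ux,\,uy)\ \text{ for }x\le y,\qquad (f(ux),\,u(fx)),\qquad (u(ix),\,i(ux)),
\]
for all substitutions $f$ and injections $i$. By~\eqref{eq:map}, a strict $g$
satisfies $S_u$ exactly when $gu$ is a map. In that case $g^+u$ is a composite
of maps by~\eqref{eq:key}, so $g^+$ satisfies $S_u$. Thus $S_u$ is invariant,
so $q$ satisfies it, and $qu$ is a map. By~\eqref{eq:key} again,
$\zeta qu=q^+u=F(qu)\circ c$, so $qu$ is a homomorphism.

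\emph{Uniqueness.} Let $h,h':X\to Z$ be homomorphisms. Form $S$ by adding to
$S_\infty$ the pairs $(s,t)$ and $(t,s)$ whenever $qs=hx$ and $qt=h'x$ for
some $x$. As $q$ is surjective, a strict $g$ satisfies $S$ exactly when $g=rq$
for a strict $r$ with $rh=rh'$. In that case $g^+=(Fr\circ\zeta)q$, where
$Fr\circ\zeta$ is strict and
\[
(Fr\circ\zeta)h=F(rh)\circ c=F(rh')\circ c=(Fr\circ\zeta)h'.
\]
So $g^+$ satisfies $S$. Thus $S$ is invariant, so $q$ satisfies it, and $h=h'$.

\emph{Coinductive trees.} Take $H=X=\At$ and $c=(\mathit{id},p)$, and choose
the expressions $p(A)=\langle k_a;\,A_{ab}\rangle$ that define $p$. The
unfolding $u$ is then $\ct$, by Definition~\ref{def:ct}. Hence
$\overline p=q\circ\ct$. \qed
\end{proof}

\begin{example}
For GC and $A=\mathtt{connected}(\x_1,\x_2)$, the root of $\ct(A)$ has one
or-node. It declares $\x_3$ and has children $\mathtt{edge}(\x_1,\x_3)$ and
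$\mathtt{connected}(\x_3,\x_2)$; the next or-node declares $\x_4$, and so on.
Let $f:2\to1$ identify the two variables. The root of $\ct(fA)$ has an extra
or-node, from Clause~1. The trees $f\,\ct(A)$ and $\ct(fA)$ are therefore
incomparable in the discrete poset $T(1)$. But they form an inequation of
$S_{\ct}$, and its image under $q$ is the laxness condition
$f\,\overline p(A)\le\overline p(fA)$.
\end{example}

\section{Coinductive trees and their finite approximants}\label{sec:approx}

In~\cite[Theorem~1 and Example~3]{KP}, and by extension in Theorem~5 there, a
tree is identified with the sequence of its finite truncations, each read as a
nested set. We now check that this is the same as reading it through $q$.

Put $H_0=H$ and $H_{d+1}=FH_d$. These form a chain whose maps $H_{d+1}\to H_d$
are obtained by applying $F$ repeatedly to the projection $H_1\to H_0$. Every
$F$-coalgebra $c:X\to FX$ gives a cone over the chain: $c_0$ is the first
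component of $c$, and $c_{d+1}=Fc_d\circ c$. For $c=(\mathit{id},p)$ these are
the approximants $p_d$ of~\cite{KP}. For $c=\tau$ we have $\tau_{d+1}=\tau_d^+$,
so $\tau_d$ is strict, and $\tau_dt$ is the truncation of $t$ at depth $d$,
read as a nested set. Homomorphisms commute with these cones, by induction on
$d$. So $\zeta_dq=\tau_d$, and Theorem~\ref{thm:main} gives
\[
p_d(A)=\zeta_d(\overline p(A))=\tau_d(\ct(A))\qquad\text{for all }d.
\]
To see that the truncations also determine $qt$, we need the order on $\sint X$.

\begin{lemma}\label{lem:order}
In $\sint X(n)$, we have $[k,x]\le[l,y]$ if and only if there are injections
$i:k\to m$ and $j:l\to m$ with $(n+i)x\le(n+j)y$. One may always take
$m=k+l+1$.
\end{lemma}

\begin{proof}
The stated relation is contained in the order and contains its generators. It
is transitive, because two injections with a common domain can be completed to
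a commuting square of injections. So it is the order. Given $i$ and $j$,
choose a function $w:m\to k+l+1$ that is injective on the union of their
images. Applying the substitution $n+w$ replaces $i,j$ by the injections
$wi,wj$. \qed
\end{proof}

\begin{proposition}\label{prop:trunc}
For trees $s,t$ of the same scope, $qs\le qt$ if and only if
$\tau_ds\le\tau_dt$ for all $d$. Hence $CH$ is isomorphic to the subfunctor of
the pointwise limit $\lim_dH_d$ formed by the truncation sequences of trees,
with the induced order.
\end{proposition}

\begin{proof}
One direction follows from $\zeta_dq=\tau_d$. For the other, we show that the
set $S$ of inequations satisfied by every $\tau_d$ is invariant, using a
finiteness argument of the kind found in~\cite{Barr93,W}. Let $(s,t)\in S$
have scope $n$, with $s=(e;\,k_a;\,s_{ab})$ and $t=(e';\,l_{a'};\,t_{a'b'})$.
By Lemma~\ref{lem:order}, $\tau_{d+1}s\le\tau_{d+1}t$ says that $e\le e'$, and
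that for each $a$ one can choose $a'$, and then for each $b$ choose $b'$ and
injections $i,j$ into $k_a+l_{a'}+1$, so that $\tau_d$ satisfies
\begin{equation}\label{eq:sub}
\bigl((n+i)s_{ab},\ (n+j)t_{a'b'}\bigr).
\end{equation}
There are only finitely many ways to make all these choices. So one of them
works for infinitely many $d$, and hence for all $d$, as the $\tau_d$ form a
cone. For that choice the pairs~\eqref{eq:sub} lie in $S$. If a strict $g$
satisfies $S$, it follows that $[k_a,gs_{ab}]\le[l_{a'},gt_{a'b'}]$ for the
chosen indices, and so $g^+s\le g^+t$. \qed
\end{proof}

The map $q$ is not injective in general. This is forced by the functor $E$,
and no construction of the comonad could avoid it.

\begin{example}\label{ex:loss}
Adding the clause $\mathtt{goal}\gets\mathtt a$ to the program
$\mathtt{goal}\gets\mathtt a,\mathtt b$ changes the coinductive tree for
$\mathtt{goal}$. It does not change $p$, since $P_f$ identifies
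$\{\{\mathtt a,\mathtt b\},\{\mathtt a\}\}$ with $\{\{\mathtt a,\mathtt b\}\}$.
Factoring of this kind is acknowledged in~\cite{KP} after Definition~5.
Similarly, the one-clause programs
\[
\mathtt{goal}\gets\mathtt{r(z)},\mathtt{s(z)}\qquad\text{and}\qquad
\mathtt{goal}\gets\mathtt{r(z)},\mathtt{s(w)}
\]
have different trees but the same $p$, since~\eqref{eq:pad} renames the fresh
variables of each atom separately. In both cases $\overline p$ is unchanged.
So~\cite[Theorem~5]{KP} has to be read, as we have read it, up to the
identifications made by $E$.
\end{example}

The second identification disappears if one replaces $E$ by $P_f\sint P_f$ and
puts $\langle k_a;\,x_{ab}\rangle=\{[k_a,\{x_{ab}\}_b]\}_a$.
Lemma~\ref{lem:E}, the check that $p$ is a map, and Theorem~\ref{thm:main}
then hold with the same proofs. Lemma~\ref{lem:order}, applied to $P_f\At$,
separates the two one-clause programs. The earlier functor of~\cite{KP16} also
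places the colimit outside the set of body atoms.

\section{Saturated semantics}\label{sec:sat}

The link between laxness and saturation in~\cite{KP} is a right adjoint,
described in Theorem~4 there and adapted to $\LI$ in Section~6. Its existence
is attributed there to~\cite{BKP}. For completeness we record the familiar
Yoneda argument, which treats both versions together. For a small category
$\mathcal C$ and a set $W$ of its arrows, let $\Lax_W$ consist of the functors
$\mathcal C\to\Poset$ and the lax transformations that commute with the arrows
in $W$.

\begin{proposition}
The inclusion $[\mathcal C,\Poset]\to\Lax_W$ has a right adjoint $R$. The
poset $RH(n)$ consists of the families $(y_f\in H(m))_{f:n\to m}$ such that
$g\,y_f\le y_{gf}$ for all composable $f,g$, with equality when $g\in W$. The
order is pointwise, and arrows act by $(gy)_f=y_{fg}$.
\end{proposition}

\begin{proof}
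Put $\epsilon y=y_{\mathit{id}}$. Then $g(\epsilon y)\le y_g=\epsilon(gy)$,
with equality for $g\in W$, so $\epsilon:RH\to H$ lies in $\Lax_W$. Given
$h:X\to H$ in $\Lax_W$, any strict $v:X\to RH$ with $\epsilon v=h$ must satisfy
\[
(vx)_f=\epsilon(f(vx))=\epsilon(v(fx))=h(fx).
\]
Conversely, this formula defines a monotone strict $v$ with $\epsilon v=h$. It
takes values in $RH$ because $h$ lies in $\Lax_W$. \qed
\end{proof}

The formula for $v$ is Bonchi and Zanasi's saturation~\cite{BZ}. For empty
$W$, the functor $RH$ is the inserter of~\cite[Theorem~4]{KP}. In the notation
used there it is cut out by $\delta_2\le\delta_1$, which is the direction that
laxness requires. Taking $W=\Inj$ gives the version for $\LI$.

\section{Conclusions and Further Work}

The cofree comonad of lax semantics consists of trees modulo the largest
invariant set of inequations. Monotonicity, laxness and strictness on
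injections are all inequations, so one invariance check establishes them
together, and a second gives uniqueness.

The proof depends on the functor only through Lemma~\ref{lem:E}, so it can be
reused when the semantics is refined. Example~\ref{ex:loss} suggests one such
refinement: it would be useful to compare the functors $P_fP_f\sint$ and
$P_f\sint P_f$ from the point of view of local state, as begun for the former
in~\cite[Section~7]{KP}.

\begin{thebibliography}{99}

\bibitem{AM} P.~Aczel, N.~Mendler, A final coalgebra theorem, in: Category
Theory and Computer Science, LNCS 389, Springer, 1989, 357--365.

\bibitem{AdM} J.~Ad\'amek, S.~Milius, Terminal coalgebras and free iterative
theories, Inf. Comput. 204 (2006) 1139--1172.

\bibitem{AMM} J.~Ad\'amek, S.~Milius, L.~S.~Moss, Terminal coalgebras in
countably many steps, arXiv:2303.11071.

\bibitem{Barr70} M.~Barr, Coequalizers and free triples, Math. Z. 116 (1970)
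307--322.

\bibitem{Barr93} M.~Barr, Terminal coalgebras in well-founded set theory,
Theor. Comput. Sci. 114 (1993) 299--315.

\bibitem{BKP} R.~Blackwell, G.~M.~Kelly, A.~J.~Power, Two-dimensional monad
theory, J. Pure Appl. Algebra 59 (1989) 1--41.

\bibitem{BZ} F.~Bonchi, F.~Zanasi, Bialgebraic semantics for logic
programming, Log. Methods Comput. Sci. 11 (1:14) (2015) 1--47.

\bibitem{Kelly} G.~M.~Kelly, A unified treatment of transfinite constructions
for free algebras, free monoids, colimits, associated sheaves, and so on,
Bull. Austral. Math. Soc. 22 (1980) 1--83.

\bibitem{KMP} E.~Komendantskaya, G.~McCusker, J.~Power, Coalgebraic semantics
for parallel derivation strategies in logic programming, in: AMAST 2010,
LNCS 6486, Springer, 2011, 111--127.

\bibitem{KP11} E.~Komendantskaya, J.~Power, Coalgebraic semantics for
derivations in logic programming, in: CALCO 2011, LNCS 6859, Springer, 2011,
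268--282.

\bibitem{KP16} E.~Komendantskaya, J.~Power, Category theoretic semantics for
theorem proving in logic programming: embracing the laxness, in: CMCS 2016,
LNCS 9608, Springer, 2016, 94--113.

\bibitem{KP} E.~Komendantskaya, J.~Power, Logic programming: laxness and
saturation, arXiv:1608.07708 (2016). Journal version: J. Log. Algebr. Methods
Program. 101 (2018) 1--21.

\bibitem{Levy} P.~B.~Levy, Similarity quotients as final coalgebras, in:
FoSSaCS 2011, LNCS 6604, Springer, 2011, 27--41.

\bibitem{Mac} S.~Mac~Lane, Categories for the Working Mathematician, Springer,
1971.

\bibitem{W} J.~Worrell, Terminal sequences for accessible endofunctors,
Electr. Notes Theor. Comput. Sci. 19 (1999) 24--38.

\end{thebibliography}
\end{document}
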